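# The Price of Asynchrony in Distributed Concave Maximization with a Shared Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ agents controls one variable of a time-varying Lipschitz concave function on $\mathbb R^K$ and observes its value with private bounded noise. The functions and the noise are arbitrary but fixed in advance. Each agent can move at least once every $\tau$ steps. We prove that labeled agents that count the steps and share a random seed can achieve regret $\tau^{1/3}T^{2/3}$ over $T$ steps, up to a factor polynomial in $K$ and $\log T$, without any communication link. For $K,\tau\ge2$ this order is optimal in the worst case, even with unlimited communication.

## 1. Introduction

A team of $K$ agents wants to keep a concave function of $K$ variables large. Each agent sets one variable and receives its own noisy measurement of the function. No link connects the agents, and they cannot all move at the same instant.

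Walrand [1] shows that neither handicap prevents convergence when the function is fixed and smooth and the noise is independent and zero-mean. His algorithm extends those of [2] and [3]; see [4] for related work. Convergence leaves open what each handicap costs. We determine the cost when the function changes arbitrarily over time and the noise may drift, both being fixed in advance.

Asynchrony has a polynomial price. If two agents never move together, then even a central controller has worst-case regret of order at least $T^{2/3}$, up to logarithms. With simultaneous moves it could achieve $T^{1/2}$. Once that price is paid, the absence of links costs only a factor polynomial in $K$ and $\log T$. This is the main result. It assumes that the agents have labels, count the steps and share a random seed, and it lets them signal through the function.

The one-point gradient method of [5] can be run coordinate by coordinate and has regret $T^{3/4}$. To our knowledge, no better exponent was available for agents with private noise and no links. The centralized algorithms of [6], [7], [8] have regret $T^{1/2}$, and blocking them as in [9] gives $T^{2/3}$ with few moves. However, copies of such an algorithm that receive different noise do not stay together. Private rewards and hidden actions are studied in [10] for finitely many stochastic arms. Signalling through collisions is used in multiplayer bandits [11], [12], [13]. In particular, [13] uses the principle that an adversary who blocks the signals also gives up its power to cause regret. We rely on a concave version of that principle.

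The hard part is agreement. Which agent can be heard, and over how long an interval, changes unpredictably, and a weak signal may convince some agents but not others. We show that the agents can nevertheless maintain a common record, and that this record grows slowly only when the accumulated function is nearly flat. We then give a learning rule whose output barely depends on how much of the record an agent has read.

Several tools are borrowed. Trusting only the older entries of a chain comes from [14], [15], and random thresholds for agreement appear in [16]. The learning rule combines the minimax method of [17] with a theorem of [6]. Random signs cancel arbitrary noise as in [18]. The lower bound uses the multiscale random walk that [19] introduced for switching costs. Our model has no such costs, but the clocks create them.

## 2. Algorithm and Results

For $t=1,\dots,T$, let $f_t:\mathbb R^K\to\mathbb R$ be concave and 1-Lipschitz for the Euclidean norm, with $|f_t(0)|\le1$. Agent $k$ may change its variable $x_k(t)$ only at certain steps, called its *ticks*. Step 1 is a tick of every agent, and every agent has a tick in any $\tau$ consecutive steps. Here $1\le\tau\le T$ and $T\ge2$. After step $t$, agent $k$ observes
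$$Y_k(t)=f_t(\mathbf x(t))+\eta_k(t),\qquad |\eta_k(t)|\le1 .$$
The functions, noise and ticks are fixed in advance and otherwise arbitrary. Each agent knows $K$, $\tau$, $T$, its label and the current step. The agents share a random seed of unrestricted length. With $\mathcal K=[-1,1]^K$, the regret is
$$R=\max_{y\in\mathcal K}\sum_t f_t(y)-E\sum_t f_t(\mathbf x(t)).$$
The variables may leave $\mathcal K$. We write $\log$ for $\log_2$, and $\tilde O(g)$ for a quantity bounded by $C(K\log T)^Cg$ with $C$ universal.

If $T<8\tau$ or $T<K$, the agents stay at $0$. Otherwise, let $N=2^L$ be the largest power of two not exceeding $(T/\tau)^{2/3}$. Time is cut into $N$ blocks of $B=\lfloor T/N\rfloor\ge2\tau$ steps, and the agents do not move in the leftover steps.

An *interval* $(a,b]$ is the set of blocks $a+1,\dots,b$, and *time $n$* is the end of block $n$. An interval is *dyadic* if its length is a power of two that divides $a$. The maximal dyadic subintervals of an interval are its *pieces*. They partition it, and at most two have the same length.

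Fix a large universal constant $C_0$ and put
$$H=\lceil C_0\log T\rceil,\qquad D=2H+1,\qquad M=2L+2,\qquad \gamma=\frac1{4DM},$$
$$\Lambda=C_0KS\sqrt{\log T},\qquad \Gamma=16H^2\Lambda .$$
Here $S=\tilde O(1)$ is the larger of the numbers of signalling slots and measuring slots listed below.

**Experiments.** There are $S$ signalling slots (type 0) and $S$ measuring slots (type 1). In each block, a slot carries a pair of points $(u^+,u^-)$, of which each agent supplies its own coordinates. Unused slots carry $(0,0)$. Agent $k$ also has a working value $z_k(n)\in[-1,1]$ for block $n$.

For block $n$, the seed selects independently and uniformly a type $c_n\in\{0,1\}$, a slot number $s_n\le S$, a sign $\sigma_n$, and a step $t_n$ among the last $B-\tau$ steps of the block. At its ticks $t$ with $t_n-\tau<t\le t_n$, agent $k$ moves to its coordinate of the point $u^{\sigma_n}$ of the selected slot. At its other ticks in the block it moves to $z_k(n)$. Thus $\mathbf x(t_n)=u^{\sigma_n}$. The agent's *reading* is
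$$4S\sigma_nY_k(t_n)\ \text{ in the selected slot, and } 0 \text{ in every other slot.}\tag{1}$$

**Messages.** There is one message $m=(I,u)$ for each dyadic interval $I=(a(m),b(m)]$ and each of the $2K$ points $u=\pm2Ke_k$. Its *sender* is agent $k$. At time $a(m)$, the sender fixes a text of $\lceil\log(4KN)\rceil+M$ bits with values $\pm1$.

For each dyadic length and each $u$, there is one signalling slot for a *pilot* and one for each bit. Throughout $I$, the pilot slot carries $(u,0)$. The slot of a bit carries $(u,0)$ if the bit is $+1$ and $(0,u)$ if it is $-1$. Only the sender's coordinate depends on the text.

At time $b(m)$, each agent, including the sender, sums its readings over $I$ in each of these slots. It decodes a bit as the sign of the product of that bit's sum and the pilot sum. It *accepts* $m$ if
$$|\text{pilot sum}|\ge(H-\xi_m)\Lambda\sqrt{|I|},\tag{2}$$
where the $\xi_m$ are independent exponential variables of mean one, taken from the seed. An agent stores all decoded texts, accepted or not.

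**Chains.** A message has higher *priority* than another if it starts later, or if it starts at the same time and is shorter. A fixed order of the points $u$ breaks the remaining ties. We add a *root* with $a=b=0$, which has the lowest priority and is accepted by all.

An agent's *tip* at time $n$ is the message of highest priority that it has accepted by then. The *parent* of $m$ is the tip of its sender at time $a(m)$, and the text of $m$ begins with the parent's name. By following the names from its tip to the root, an agent obtains its *chain*. The root has depth 0. Define
$$d_k(n)=\max_{n'\le n}\ (\text{depth of the tip of agent } k \text{ at time } n')-H .$$

**Updates.** Let $\mathcal Y$ be the set of points of $\mathcal K$ whose coordinates are multiples of $1/T$. For a positive probability vector $q$ on $\mathcal Y$, let $\mu(q)$ be its mean. For each $q$ and $\alpha\in[1/T,1]$, Lemma 3 provides a law $p_{q,\alpha}$ on $\mathcal Y$ and functions $r_{q,\alpha}(x,\pm1,\cdot)$ on $\mathcal Y$. All agents use the same ones. Put $\alpha_J=\sqrt{|J|/N}$.

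The first $i$ messages of a chain determine a probability vector $q_i$, by (3) below. For $i\le0$, $q_i$ is uniform.

There is one measuring slot for each dyadic length and each residue modulo $D$. At the start of a dyadic interval $J=(a,b]$, agent $k$ considers every integer $d$ with $d_k(a)-D<d\le d_k(a)$. It draws a point $X$ from $p_{q_d,\alpha_J}$, using a uniform variable of the seed indexed by $J$ and $d\bmod D$. Throughout $J$, it supplies its coordinates of $(X,0)$ to the slot with that length and residue.

Now let $m$ have depth $i$ and parent $m'$. The rest of its text contains one bit $\beta_J$ for each piece $J$ of $(a(m'),a(m)]$, followed by padding. Let $W_J$ be the sum over $J$ of the sender's readings in the measuring slot of length $|J|$ and residue $i$. The sender draws $\beta_J=\pm1$ with a fresh coin, with mean $W_J/(\Gamma\sqrt{|J|})$ clipped to $[-1,1]$.

Let $X_J$ be the point drawn from $p_{q_{i-D},\alpha_J}$ with the uniform variable indexed by $J$ and $i\bmod D$. Any agent whose chain contains $m$ can compute
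$$r_i=\sum_J r_{q_{i-D},\alpha_J}(X_J,\beta_J,\cdot),\qquad q_i(y)\propto q_{i-1}(y)e^{\gamma r_i(y)}.\tag{3}$$
Finally, $z_k(n+1)$ is coordinate $k$ of $\mu(q_{d_k(n)})$.

If decoding errors leave one of these objects undefined, the agent substitutes a fixed admissible value. It always takes part in the experiments.

**Theorem 1.** *Under the assumptions above, the algorithm has regret*
$$R\le \tilde O\big(\tau^{1/3}T^{2/3}\big).$$

For an integer $\ell\ge1$, call the ticks *$\ell$-separated* if the ticks of agents 1 and 2 after step 1, taken together, are at least $\ell$ steps apart. For $\ell=1$, this says only that these two agents never move together.

**Theorem 2.** *Let $K\ge2$ and let the ticks be $\ell$-separated, with $\ell\le T$. Consider any randomized controller that knows the ticks, sees all observations and sets every variable at its ticks. There are a function $f_1=\dots=f_T$ and a noise sequence $\eta_1=\dots=\eta_K$, satisfying the assumptions above, for which*
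$$R\ge\frac{\ell^{1/3}T^{2/3}}{60(1+\log T)^{3/2}} .$$

Two clocks of period $\tau\ge2$ whose phases differ by $\lfloor\tau/2\rfloor$ are $\lfloor\tau/2\rfloor$-separated. The theorems therefore match in both $\tau$ and $T$. By contrast, if all agents tick together with period $\tau$, a central controller obtains $\tilde O(\sqrt{\tau T})$ by applying [7] to the averages over periods.

## 3. Proof Outline

Each theorem follows from one inequality, proved in the Appendix.

**Theorem 1.** Staying at $0$ has regret at most $\sqrt K\,T$, which suffices if $T<8\tau$ or $T<K$. Otherwise, let $F_n$ be the average of $f_t-f_t(0)$ over the last $B-\tau$ steps of block $n$. The first inequality is
$$E\sum_{n=1}^N\big[F_n(y)-F_n(\mathbf z(n))\big]\le\tilde O(\sqrt N),\qquad y\in\mathcal Y.\tag{4}$$

In block $n$, one has $\mathbf x(t)=\mathbf z(n)$ except in the first $\tau$ steps and when $|t-t_n|<\tau$. Fewer than $N$ steps are left over. Each exceptional step contributes $\tilde O(1)$, because all variables stay in $[-2K,2K]$. Replacing $\mathcal K$ by $\mathcal Y$ costs at most $\sqrt K$. Hence
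$$R\le\tilde O(B\sqrt N+\tau N)=\tilde O(\tau^{1/3}T^{2/3}).$$

**Theorem 2.** Put $\lambda=\lfloor\log T\rfloor+1$ and $\rho=(\ell/T)^{1/3}/(30\lambda^{3/2})$. For $\theta=\pm1$, let
$$f^\theta(x)=-\tfrac14|x_1-x_2|-\rho|x_1-\theta| .$$
This function is admissible and attains its maximum $0$ in $\mathcal K$.

Let $t^-$ be $t$ minus the largest power of two dividing $t$. Define the common noise by $\eta(0)=0$ and $\eta(t)=\eta(t^-)+\zeta_t$. The $\zeta_t$ are independent, with density $\varphi(u)=\lambda\cos^2(\pi\lambda u/2)$ on $|u|\le1/\lambda$. Each $\eta(t)$ is a sum of at most $\lambda$ of them, so $|\eta(t)|\le1$.

Let $\mathbb P_\theta$ be the law of the seed and the observations, and let $R_\theta$ be the regret averaged over the noise. The second inequality says that, for some law $\mathbb Q$ and both values of $\theta$,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le20\lambda^3\rho^2(5+8R_\theta/\ell).\tag{5}$$

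Suppose that both regrets are at most $\rho T/2$. Then the right side of (5) is at most $20(5+4/30)/900<1/8$. By Pinsker's inequality, each $\mathbb P_\theta$ is at total variation distance less than $1/4$ from $\mathbb Q$.

Let $\hat x_t$ be $x_1(t)$ clipped to $[-1,1]$. Since
$$|x_1(t)-\theta|=\max(|x_1(t)|,1)-\theta\hat x_t,\tag{6}$$
we get
$$R_\theta\ge\rho\sum_t(1-\theta E_\theta\hat x_t)>\rho\sum_t\big(\tfrac12-\theta E_{\mathbb Q}\hat x_t\big).$$
Thus $R_1+R_{-1}>\rho T$, a contradiction. So $R_\theta>\rho T/2$ for some $\theta$, and some realization of the noise gives at least that regret.

## 4. Conclusions

For Lipschitz concave functions and bounded noise chosen in advance, asynchronous agents have minimax regret $\tau^{1/3}T^{2/3}$ when $K,\tau\ge2$, up to factors polynomial in $K$ and $\log T$. Given labels, a step count and a shared seed, this holds with or without communication links.

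Several questions remain. We do not know whether the seed is needed, or whether synchronous agents with private noise can reach $T^{1/2}$ without links. The algorithm experiments outside $\mathcal K$ and is not computationally efficient. The lower bound uses a nonsmooth function and drifting noise, so it does not determine the best rate under the assumptions of [1].

## 5. Appendix: Proof of (4)–(5)

We first derive (4) from four estimates. The remaining subsections prove those estimates and then (5).

### Main Steps

Put $\tilde F_n=2c_nF_n$. For an interval $J$, write $F_J$ and $\tilde F_J$ for the sums over $J$. Since $\mathbf z(n)$ is independent of $c_n$, it suffices to prove (4) with $\tilde F_n$ in place of $F_n$.

Let $\mathcal A$ be the $\sigma$-field generated by all the $\xi_m$, all the $c_n$, and the triples $(s_n,\sigma_n,t_n)$ of the blocks with $c_n=0$. Lemma 4 gives an event $\mathcal E\in\mathcal A$ of probability at least $1-1/T$. Its complement contributes at most $4\sqrt K$ to (4). We work on $\mathcal E$ and write $E'$ for expectation given $\mathcal A$.

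On $\mathcal E$ there is a distinguished chain $m_0,m_1,\dots,m_\nu$, called the *record*, where $m_0$ is the root. The names of its messages are determined by $\mathcal A$. It cuts the blocks into intervals
$$G_i=(a(m_{i-1}),a(m_i)],\quad 1\le i\le\nu,\qquad G_{\nu+1}=(a(m_\nu),N].$$

First, the agents read the record with bounded delay. At time $n$, the chain of agent $k$ agrees with it up to depth $d_k(n)$, and (see Lemma 5)
$$i-D\le d_k(n)\le i-1\quad\text{whenever } n+1\in G_i.\tag{7}$$
Second, little accumulates between two entries (see Lemma 6):
$$|\tilde F_J|\le(\Gamma-\Lambda)\sqrt{|J|}\ \text{ on } 2\mathcal K,\quad\text{for every interval } J\subseteq G_i.\tag{8}$$
Third, the means move slowly. There are $U_1,\dots,U_\nu\ge0$ such that (see Lemma 7)
$$\|\mu(q_d)-\mu(q_{i-D})\|_\infty^2\le U_i\ \text{ for } i-D\le d<i,\qquad E'\sum_iU_i=\tilde O(1).\tag{9}$$
Fourth, the delayed means have small regret (see Lemma 8):
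$$E'\sum_{i\le\nu}\big[\tilde F_{G_i}(y)-\tilde F_{G_i}(\mu(q_{i-D}))\big]\le\tilde O(\sqrt N).\tag{10}$$

Each $d_k$ is nondecreasing. By (7), $G_i$ therefore splits into at most $KD$ intervals on which $\mathbf z$ is constant. For $i\le\nu$, (9) shows that each of these values is within $\sqrt{U_i}$ of $\mu(q_{i-D})$ in the sup norm. By (8) and Lemma 1,
$$\sum_{n\in G_i}\big[\tilde F_n(\mu(q_{i-D}))-\tilde F_n(\mathbf z(n))\big]\le2KD\Gamma\sqrt{|G_i|U_i}.$$
By Cauchy–Schwarz and (9), the sum of these terms has conditional expectation at most $\tilde O(\sqrt N)$. By (8), the last interval $G_{\nu+1}$ contributes at most $2KD\Gamma\sqrt N$ to (4). Adding (10) proves (4).

### Preliminary Calculations

**Lemma 1.** *Let $F$ be concave.*

*(a) If $F$ is defined on $\mathbb R^K$, $F(0)=0$ and $|F(\pm2Ke_k)|\le a$ for all $k$, then $|F|\le a$ on $2\mathcal K$.*

*(b) If $|F|\le a$ on $2\mathcal K$, then every supergradient $g$ at a point of $\mathcal K$ has $\|g\|_1\le2a$. Hence $F$ is $2a$-Lipschitz on $\mathcal K$ for the sup norm.*

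*Proof.* (a) The convex hull of the points $\pm2Ke_k$ contains $2\mathcal K$, so $F\ge-a$ there. Then $F(x)\le2F(0)-F(-x)\le a$.

(b) One has $-a\le F(x-\operatorname{sign}g)\le F(x)-\|g\|_1$. ∎

We use the following form of Theorem 1 of Bubeck and Eldan [6], with the exponents left unspecified.

> Let $\phi\ge0$ be convex and 1-Lipschitz on a convex body of diameter at most 1 in $\mathbb R^K$, and let $\epsilon>0$. Put $\delta=(CK\log(2+K/\epsilon))^{-C}$, with $C$ universal. There is a probability measure $\chi$ on the body such that $\chi(|\phi-\psi|>\delta\epsilon)>\delta$ for every convex 1-Lipschitz $\psi$ with $\min\psi<-\epsilon$.

Let $\mathcal C$ be the class of concave functions from $2\mathcal K$ to $[-1,1]$.

**Lemma 2.** *Let $y$ be a random point of $\mathcal Y$ with law $\tilde q$, and let $h_y\in\mathcal C$. Let $\bar h=Eh_y$ and let $v(x)$ be the standard deviation of $h_y(x)$. Then, with $A_0=\tilde O(1)$,*
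$$Eh_y(y)-\bar h(\mu(\tilde q))\le A_0\Big(\max_{x\in\mathcal Y}v(x)+1/T\Big).$$

*Proof.* Let $l$ be an affine function supporting $\bar h$ from above at $\mu(\tilde q)$. The left side equals $EZ$, where $Z=h_y(y)-l(y)$.

The functions $\phi=l-\bar h\ge0$ and $\psi_y=l-h_y$ are convex and 4-Lipschitz on $\mathcal K$, and $Z>\epsilon$ implies $\min\psi_y<-\epsilon$. Rescale the domain and the values and apply the theorem of [6]. For each $\epsilon\ge1/T$, it gives a measure $\chi$, not depending on $y$, such that
$$Z>\epsilon\quad\Longrightarrow\quad\int(h_y-\bar h)^2d\chi\ge\epsilon^2/A_1^2,\qquad A_1=\tilde O(1).$$
With $v^*=\max_{\mathcal K}v$, Markov's inequality gives $P(Z>\epsilon)\le(A_1v^*/\epsilon)^2$. Integrating, $EZ\le1/T+2A_1v^*$. Finally, $v$ is 2-Lipschitz for the sup norm, so $v^*\le\max_{\mathcal Y}v+2/T$. ∎

The next lemma supplies the update rule. We write $\langle q,g\rangle=\sum_yq(y)g(y)$.

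**Lemma 3.** *There is $A=\tilde O(1)$ with the following property. For every positive probability vector $q$ on $\mathcal Y$ and every $\alpha\in[1/T,1]$, there are a law $p$ on $\mathcal Y$ and a function $r:\mathcal Y\times\{\pm1\}\times\mathcal Y\to[-1,1]$ such that, with $X\sim p$:*

*(a) $\langle q,r(x,\beta,\cdot)\rangle=0$ for all $x$ and $\beta$.*

*(b) If $h\in\mathcal C$ and $\beta=\pm1$ has conditional mean $h(X)$, then for every $y\in\mathcal Y$,*
$$\alpha[h(y)-h(\mu(q))]\le E\,r(X,\beta,y)+A\alpha^2 .$$

*(c) $E\sum_{\beta=\pm1}\langle q,r(X,\beta,\cdot)^2\rangle\le2A\alpha^2$.*

*Proof.* For $|r|\le1/2$, and with $X,\beta$ as in (b), define
$$\Phi(p,r;h,y)=\alpha[h(y)-h(\mu(q))]+E\big[\langle q,(r+r^2)(X,\beta,\cdot)\rangle-r(X,\beta,y)\big].$$
We claim that $\min_{p,r}\sup_{h,y}\Phi\le A\alpha^2$.

The variables $p(x)$ and $g(x,\beta,y)=p(x)r(x,\beta,y)$ range over a compact convex set. In these variables $\Phi$ is continuous and convex, because $g^2/p$ is so on $|g|\le p/2$ (with $0/0=0$). By the minimax theorem [20], it suffices to fix a finitely supported law of $(h,y)$ and find $p,r$ that make the mean of $\Phi$ at most $A\alpha^2$.

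Let $\tilde q$ be the law of $y$ and let $h_y=E[h\mid y]$, with $h_y=0$ if $\tilde q(y)=0$. Use the notation of Lemma 2. Let $p$ be the point mass at a maximizer $x$ of $v$ on $\mathcal Y$. Put
$$P(\beta,y)=\tilde q(y)\frac{1+\beta h_y(x)}2,\qquad Q(\beta,y)=q(y)\frac{1+\beta\bar h(x)}2,\qquad r=\frac{P-Q}{2(P+Q)} .$$
Let $\Delta_y=\sum_\beta(P-Q)^2/(P+Q)$ and $\Delta=\sum_y\Delta_y$. The second term of $\Phi$ has mean
$$E_Q[r+r^2]-E_Pr\le-\Delta/2+\Delta/4=-\Delta/4 .$$

To bound the first term, note that Cauchy–Schwarz gives
$$(q(y)-\tilde q(y))^2\le\Big(\sum_\beta|P-Q|\Big)^2\le\Delta_y\,(q(y)+\tilde q(y)).\tag{11}$$
Let $\delta_y=h_y(x)-\bar h(x)$. Since $\tilde q(y)\delta_y=\sum_\beta(\beta-\bar h(x))(P-Q)$, we have
$$\tilde q(y)^2\delta_y^2\le4\Delta_y(q(y)+\tilde q(y)).$$
If $q(y)\le3\tilde q(y)$, this yields $\tilde q(y)\delta_y^2\le16\Delta_y$. Otherwise (11) yields $\Delta_y\ge\tilde q(y)$, and the same bound holds because $|\delta_y|\le2$. Hence $v(x)\le4\sqrt\Delta$.

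Also, (11) gives $\|q-\tilde q\|_1\le\sqrt{2\Delta}$, so $\bar h(\mu(\tilde q))-\bar h(\mu(q))\le3\sqrt\Delta$ by Lemma 1. By Lemma 2, the mean of $\Phi$ is at most
$$\alpha\big[(4A_0+3)\sqrt\Delta+A_0/T\big]-\Delta/4\le\big[(4A_0+3)^2+A_0\big]\alpha^2=:A\alpha^2.$$
This proves the claim.

Take a minimizer and subtract from each $r(x,\beta,\cdot)$ its mean under $q$. This gives (a) and $|r|\le1$, and does not increase $\Phi$. Dropping the square in $\Phi$ gives (b). Taking $h=0$ and averaging over $y\sim q$ gives (c). ∎

We turn to the signals. Consider a slot that carries a fixed pair. The sign $\sigma_n$ is independent of $\eta_k(t_n)$, so the reading (1) has mean $F_n(u^+)-F_n(u^-)$. For a measuring slot, its mean given $\mathcal A$ is $\tilde F_n(u^+)-\tilde F_n(u^-)$. Readings are bounded by $16KS$. By Hoeffding's inequality, in either case their sum over an interval $J$ is farther than $\Lambda\sqrt{|J|}$ from its mean with probability at most
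$$2\exp(-C_0^2\log T/512).\tag{12}$$

The *strength* of $m=(I,u)$ is the deterministic number
$$w(m)=\frac{|F_I(u)|}{\Lambda\sqrt{|I|}} .$$
Call $m$ *possible* if $w(m)\ge H-\xi_m-1$, and *certain* if $w(m)\ge H-\xi_m+1$.

A *leaf* is a possible message whose interval does not contain the interval of any possible message of higher priority. A message on a strictly smaller nested interval has higher priority, so the leaves have disjoint intervals. We order them from left to right. The interval of every possible message contains a leaf, namely the possible message of highest priority inside it. A *checkpoint* is a leaf that is certain.

Let $\mathcal E$ be the event that the following hold.

1. For every message, agent and slot of that message, the sum of the readings over $I$ is within $\Lambda\sqrt{|I|}$ of its mean. For the slot of a bit, this is required for both values the bit could take.
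2. $|\tilde F_J(u)-F_J(u)|\le\Lambda\sqrt{|J|}$ for all intervals $J$ and all $u=\pm2Ke_k$.
3. $\xi_m\le H-3$ for all $m$.
4. Any $H$ consecutive leaves include a checkpoint.

**Lemma 4.** *One has $\mathcal E\in\mathcal A$ and $P(\mathcal E)\ge1-1/T$. On $\mathcal E$, every accepted message other than the root is possible, every certain message is accepted by all agents, and every possible message is decoded correctly by all agents.*

*Proof.* Condition 1 covers both values of each bit, so it does not involve the actual texts. Hence $\mathcal E\in\mathcal A$.

Conditions 1 and 2 consist of polynomially many events in $T$, each failing with probability at most (12). Condition 3 fails with probability at most $4T^2e^{3-H}$.

Given the set of possible messages, the leaves are fixed and the $\xi_m$ are still independent. Moreover, $P(\xi\ge s+2\mid\xi\ge s)\ge e^{-2}$ for every real $s$. So condition 4 fails with probability at most $N(1-e^{-2})^H$. For $C_0$ large, these bounds sum to at most $1/T$.

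The claims on acceptance follow from (2) and condition 1. By condition 3, a possible message has strength at least 2. By condition 1, its pilot sum and all its bit sums then have the signs of their means. ∎

Every ancestor of a tip was once some agent's tip. So on $\mathcal E$, each agent reconstructs its true chain, with the true texts. Acceptance depends only on the pilots and the $\xi_m$. Hence, on $\mathcal E$, the tips, parents and depths are determined by $\mathcal A$.

### Proofs of the Main Steps

Define the record to be the chain of the last checkpoint, or the root alone if there is no checkpoint.

**Lemma 5.** *On $\mathcal E$, the record contains every checkpoint. The chain of agent $k$ at time $n$ agrees with the record up to depth $d_k(n)$, and (7) holds.*

*Proof.* Let $m$ be a checkpoint. We show by induction on $n\ge b(m)$ that every agent's chain at time $n$ contains $m$.

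The agent has accepted $m$. Suppose that its tip $m'$ differs from $m$. Then $m'$ is possible and has higher priority. If $a(m')<b(m)$, the priority rule and dyadic nesting would place the interval of $m'$ inside that of $m$. This is excluded because $m$ is a leaf. Hence $b(m)\le a(m')<n$. The parent of $m'$ is a tip at time $a(m')$, and its chain contains $m$ by the induction hypothesis.

Checkpoints have disjoint intervals, so the chain of each one contains all earlier ones. This proves the first claim.

Let $m^*$ be the last checkpoint that ends by time $n$, or the root if there is none. Let $e(n)$ be its depth, which is nondecreasing in $n$. The interval $(b(m^*),n]$ contains no checkpoint, so it contains at most $H-1$ leaves. The messages of a chain have disjoint intervals, and each one other than the root contains a leaf. Therefore the record and the agents' chains each have at most $H-1$ messages inside $(b(m^*),n]$.

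It follows that every tip at time $n$ has depth between $e(n)$ and $e(n)+H-1$. Hence
$$e(n)-H\le d_k(n)\le e(n).$$
The agent's chain and the record both contain $m^*$, which proves the second claim.

Now let $n+1\in G_i$. Then $e(n)\le i-1$. The messages $m_j$ with $e(n)<j\le i-2$ lie inside $(b(m^*),n]$, so $e(n)\ge i-1-H$. Since $D=2H+1$, (7) follows. ∎

**Lemma 6.** *On $\mathcal E$, inequality (8) holds for $1\le i\le\nu+1$.*

*Proof.* The only message of the record that can lie inside $G_i$ is $m_{i-1}$, which starts at its left end. By Lemma 5, no leaf inside $G_i$ other than the first is a checkpoint. So $G_i$ contains at most $H$ leaves.

A leaf has length at least 2, since its strength is at least 2 and $|F_n(u)|\le2K<2\Lambda$. Cut $J$ at the midpoints of the leaves that it contains. This gives at most $H+1$ parts, none of which contains a leaf.

No message on a piece $I$ of such a part is possible. Hence $|F_I(u)|\le H\Lambda\sqrt{|I|}$ for all $u=\pm2Ke_k$. The square roots of the lengths of the pieces of one part sum to at most $2\sqrt{|J|}/(1-2^{-1/2})\le7\sqrt{|J|}$. With condition 2,
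$$|\tilde F_J(u)|\le[7H(H+1)+1]\Lambda\sqrt{|J|}\le(\Gamma-\Lambda)\sqrt{|J|}.$$
The function $\tilde F_J$ is concave and vanishes at 0, so Lemma 1 gives (8). ∎

From now on, $q_i$ and $r_i$ are those of the record, with $r_i=0$ for $i\le0$. We need the conditional law of its entries.

Let $J$ be a piece of $G_i$, with $i\le\nu$. By (7), at the start of $J$ every agent uses the index $d=i-D$ for the residue $i$. Thus all agents draw the same point $X_J$, and the slot carries $(X_J,0)$ throughout $J$.

Given $\mathcal A$, the senders and the pieces are fixed. The vector $q_{i-D}$ depends only on the measuring blocks, uniform variables and coins that belong to the pieces of $G_1,\dots,G_{i-D}$. These are independent of the ones that belong to $J$. So, given $\mathcal A$ and $q_{i-D}$, the point $X_J$ has law $p_{q_{i-D},\alpha_J}$. Given $X_J$ as well, $W_J$ has mean $\tilde F_J(X_J)$.

By (8), the function $h_J=\tilde F_J/(\Gamma\sqrt{|J|})$ belongs to $\mathcal C$, and clipping occurs with probability at most (12). The quantity being clipped is bounded by $\sqrt N$. Hence, for $C_0$ large,
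$$\big|E'[\beta_J\mid q_{i-D},X_J]-h_J(X_J)\big|\le1/N\le\alpha_J^2.\tag{13}$$

Put $V_i=\langle q_{i-D},r_i^2\rangle$ and $U_i=\sum_{j=i-D+1}^iV_j$.

**Lemma 7.** *On $\mathcal E$, for $1\le i\le\nu$ and $i-D\le d<i$,*
$$\big\langle q_{i-D},(q_d/q_{i-D}-1)^2\big\rangle\le U_i,\tag{14}$$
*and (9) holds.*

*Proof.* An interval has at most $M$ pieces, so $|r_j|\le M$ and $|\ln(q_j/q_{j-1})|\le2\gamma M=1/(2D)$. Two vectors whose indices differ by at most $D$ are therefore within a factor 2 of each other.

Write $q_d/q_{i-D}=e^\omega/\langle q_{i-D},e^\omega\rangle$, where $\omega=\gamma\sum_{j=i-D+1}^dr_j$ satisfies $|\omega|\le1/4$. The left side of (14) is the variance of $e^\omega$ under $q_{i-D}$, divided by its squared mean. It is at most
$$e\,\langle q_{i-D},\omega^2\rangle\le2e\gamma^2D\,U_i\le U_i .$$
This proves (14). The first part of (9) follows, because
$$\|\mu(q_d)-\mu(q_{i-D})\|_\infty\le\|q_d-q_{i-D}\|_1\le\sqrt{U_i}.$$

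By Cauchy–Schwarz and Lemma 3(c),
$$E'V_i\le M\sum_J2A\alpha_J^2=2MA|G_i|/N .$$
Hence $E'\sum_iU_i\le2DMA=\tilde O(1)$. ∎

**Lemma 8.** *On $\mathcal E$, inequality (10) holds.*

*Proof.* We have $\alpha_Jh_J=\tilde F_J/(\Gamma\sqrt N)$. Apply Lemma 3(b) to each piece $J$ of $G_1,\dots,G_\nu$. Since $|r|\le1$, the error in (13) changes the expectation there by at most $\alpha_J^2$. The $\alpha_J^2$ sum to at most 1. Hence the left side of (10) is at most
$$\Gamma\sqrt N\Big(E'\sum_{i\le\nu}r_i(y)+A+1\Big).$$

By Lemma 3(a), $\langle q_{i-D},r_i\rangle=0$. So (14) and Cauchy–Schwarz give $\langle q_{i-1},r_i\rangle\le\sqrt{U_iV_i}\le U_i$. Using $e^s\le1+s+s^2$ for $|s|\le1$,
$$\ln\langle q_{i-1},e^{\gamma r_i}\rangle\le\gamma U_i+2\gamma^2V_i\le2\gamma U_i .$$
Since $q_0$ is uniform and $q_\nu(y)\le1$, the update (3) implies
$$\sum_{i\le\nu}r_i(y)\le\frac{K\ln(2T+1)}\gamma+2\sum_{i\le\nu}U_i .$$
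By (9), the right side has conditional expectation $\tilde O(1)$. ∎

The last lemma concerns the construction used for Theorem 2.

**Lemma 9.** *Inequality (5) holds.*

*Proof.* Given the seed and the earlier observations,
$$Y(t)=Y(t^-)+f^\theta(\mathbf x(t))-f^\theta(\mathbf x(t^-))+\zeta_t,$$
where the two terms at $t^-$ are omitted if $t^-=0$. Put $\hat x_0=0$. By (6), the conditional densities $p_1$ and $p_{-1}$ of $Y(t)$ are translates of $\varphi$ that are $2\rho|\hat x_t-\hat x_{t^-}|$ apart.

Let $\mathbb Q$ be the law obtained by running the same controller and drawing each $Y(t)$ from $(p_1+p_{-1})/2$. Bounding relative entropy by $\chi^2$,
$$\mathrm{KL}\Big(p_\theta\,\Big\|\,\frac{p_1+p_{-1}}2\Big)\le\int\frac{(p_1-p_{-1})^2}{2(p_1+p_{-1})}\le\int\big(\sqrt{p_1}-\sqrt{p_{-1}}\big)^2\le\pi^2\lambda^2\rho^2(\hat x_t-\hat x_{t^-})^2 .$$
The last step uses $\int((\sqrt\varphi)')^2=\pi^2\lambda^2/4$.

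The sets of steps $\{t^-+1,\dots,t\}$ have $\lambda$ possible lengths, and those of one length are disjoint. Also $|\hat x_t-\hat x_{t^-}|\le2$. The chain rule thus gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le2\pi^2\lambda^3\rho^2\,E_\theta\sum_{t=1}^T|\hat x_t-\hat x_{t-1}|.\tag{15}$$

It remains to charge the movement to the regret. Let $g(t)=|x_1(t)-x_2(t)|$, so that $E_\theta\sum_tg(t)\le4R_\theta$. Consider a tick $t$ of agent 1 with $\ell<t\le T-\ell+1$. Agent 2 does not move at step $t$, so
$$|\hat x_t-\hat x_{t-1}|\le g(t-1)+g(t).$$
By separation, $g$ is constant on the $\ell$ steps before $t$, and also on the $\ell$ steps starting at $t$. The windows of each kind are disjoint for distinct ticks. These ticks therefore contribute at most $(2/\ell)\sum_tg(t)$ to the sum in (15).

Step 1 contributes at most 1. Agent 1 has at most two other ticks, and each contributes at most 2. The expectation in (15) is thus at most $5+8R_\theta/\ell$. Since $2\pi^2<20$, (5) follows. ∎
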